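\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage[UKenglish]{babel}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage{natbib}
\allowdisplaybreaks[1]

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\gen}{\mathcal{L}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\sfT}{\mathsf{T}}
\newcommand{\sfA}{\mathsf{A}}
\newcommand{\calT}{\mathcal{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\title[Doubly exponential mixing times]{Doubly exponential mixing times of uniformly elliptic diffusions and the cost of uniform estimation}
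\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Risk bounds that are uniform over a class of stochastic differential equations rest on the largest mixing time in the class.
We determine its growth for the $d$-dimensional equations with a measurable dissipative drift of linear growth and a continuous diffusion matrix with eigenvalues in $[\kappa^{-1},\kappa]$.
If $\kappa$ is bounded away from one and $d$ is sufficiently large, the largest mixing time lies between $\exp(\kappa^{cd})$ and $\exp(\kappa^{Cd})$.
A single smooth diagonal diffusion coefficient gives the lower bound for every admissible drift, including $b(x)=-x$.
If $\kappa$ is fixed and the H\"older constant of the diffusion matrix is at most $H\ge d^{3}$, the largest mixing time is $H^{\Theta(d)}$ until it reaches a doubly exponential level.
The same bounds describe the observation horizon needed to estimate a scalar drift parameter uniformly under misspecification.
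In the same range of $\kappa$ and $d$, the construction also shows that the constant in the Krylov--Safonov Harnack inequality is at least $\exp(\kappa^{cd})$.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Problem}
We study the long-time behaviour of the $d$-dimensional stochastic differential equation (SDE)
\begin{align}
\diff X_{t}=b(X_{t})\diff t+a(X_{t})\diff w_{t},\quad X_{0}=x\in\R^{d},\quad t\ge0,\label{eq:SDE}
\end{align}
where $w$ is a $d$-dimensional Wiener process and $(a,b)$ ranges over a class of coefficients.

\citet{Nak22} bounds the risk of online gradient descent for misspecified models of \eqref{eq:SDE}, uniformly over a class in which $a$ is H\"older continuous.
The uniformity comes from simultaneous ergodicity: all the members of the class approach their invariant measures at a common exponential rate.
That rate is not explicit, and the study suggests broadening the class as a direction for further work.
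Two questions follow.
How long must a process be observed before a uniform guarantee becomes informative?
How much does the regularity of $a$ shorten that time?

To formulate them, we fix $\kappa>1$ and $K\ge2$ and write $A:=aa^{\top}$.
\begin{itemize}
\item[($E_{\kappa}$)] $a$ is continuous, and $\kappa^{-1}I_{d}\le A(x)\le\kappa I_{d}$ for all $x$.
\item[($L_{K}$)] $b$ is measurable, $|b(x)|\le K(1+|x|)$, and $\langle b(x),x\rangle\le K-|x|/K$ for all $x$.
\end{itemize}
Let $S$ be the class of the pairs satisfying both conditions.
For $\alpha\in(0,1]$ and $H\ge1$, let $S_{\alpha,H}$ be the subclass with $\|A(x)-A(y)\|_{F}\le H|x-y|^{\alpha}$ for all $x,y$.
The class of \citet{Nak22} is contained in $S_{\alpha,H}$ for some $\kappa$, $K$, and $H$ that do not depend on $d$.

Let $P_{t}^{a,b}$ be the transition kernel and $\Pi^{a,b}$ the invariant probability measure.
For $S'\subset S$, we define
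\begin{align*}
\tmix(a,b):=\inf\Big\{t\ge0;\ \sup_{|x|\le1}\big\|P_{t}^{a,b}(x,\cdot)-\Pi^{a,b}\big\|_{\TV}\le\tfrac12\Big\},\qquad
\sfT(S'):=\sup_{(a,b)\in S'}\tmix(a,b).
\end{align*}
Our aim is to find how $\sfT(S)$ and $\sfT(S_{\alpha,H})$ grow.

\subsection{Literature review}

\subsubsection{Simultaneous and quantitative ergodicity}
Exponential ergodicity is usually derived from a Lyapunov function and a local Dobrushin condition \citep{HM11,Kul17}.
\citet{GP14} obtain constants that are uniform over a class of scalar diffusions.
\citet{Nak22} treats every dimension by means of the density estimates of \citet{MPZ21}.
Local mixing can also be deduced from the Harnack inequality, which needs no modulus of continuity; this idea is due to \citet{Ver97}.
Explicit rates are available through couplings when $a$ is constant or has a given modulus of continuity \citep{LR86,PW06,Ebe16}.

\subsubsection{Constants in the Krylov--Safonov theory}
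The Harnack and oscillation estimates of \citet{KS80} depend only on $d$ and $\kappa$.
Their proof iterates a measure estimate, and it produces constants that are doubly exponential in $d$; see \citet{Moo19} for a proof that follows the dependence on the ellipticity.
\citet{Saf87} shows that the H\"older exponent of solutions in three dimensions can be arbitrarily small when $\kappa$ is large.
For equations in divergence form, \citet{BG72} bound the Harnack constant by $\exp(C_{d}\kappa)$.
We are not aware of an earlier example showing that the second exponential is necessary for equations in non-divergence form.
Coefficients with oscillations on many nested scales are used by \citet{Nad97} and \citet{Saf99} to disprove weak uniqueness, and our construction shares that general feature.

\subsubsection{Estimation from dependent data}
The mixing time governs the guarantees for stochastic gradient methods with dependent data \citep{DAJ+12,DL22,Eve23}.
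In the misspecified modelling of SDEs, the target is the quasi-optimal parameter \citep{UY11}, which is itself defined through the invariant measure.
Slow mixing can therefore obstruct every estimator.

\subsection{Contributions}
Our main result is that, for $\kappa\ge1+\eta$ and $d\ge d_{0}$,
\begin{align}
\exp(\kappa^{cd})\le\sfT(S)\le\exp(\kappa^{Cd}),\label{eq:main}
\end{align}
where $\eta>0$ is arbitrary and $c,C,d_{0}>0$ depend only on $(\eta,K)$ (Theorem \ref{thm:main}).
The drift plays no part in the lower bound: one smooth diagonal $a$ gives it for every $b$ satisfying ($L_{K}$).
For example, the Ornstein--Uhlenbeck process with $b(x)=-x$ and $a=I_{d}$ mixes in a time of order $\log d$.
In high dimensions, changing the diagonal entries of its diffusion matrix by at most one per cent can raise that time to $\exp(e^{cd})$.

We also quantify the effect of regularity.
For fixed $(\kappa,K,\alpha)$, sufficiently large $d$, and $H\ge d^{3}$,
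\begin{align}
\min\big\{H^{cd},\exp(e^{cd})\big\}\le\sfT(S_{\alpha,H})\le\min\big\{H^{Cd},\exp(e^{Cd})\big\}\label{eq:holder}
\end{align}
(Theorem \ref{thm:holder}).
The upper bound $(2dH)^{Cd}$ holds for all $d$ and all $H\ge1$, so that it covers the class of \citet{Nak22}.

These bounds have a statistical and an analytic consequence.
First, for a scalar drift parameter under misspecification, the lower bounds are horizons up to which no estimator is uniformly accurate, even with continuous observations.
Online gradient descent is uniformly accurate beyond horizons of the form of the upper bounds (Theorem \ref{thm:stat}).
Second, the Harnack constant for $\tr(A\nabla^{2}v)=0$ is at least $\exp(\kappa^{cd})$ in the range of \eqref{eq:main} (Corollary \ref{cor:harnack}).
In particular, it admits no bound $\exp(C_{d}\kappa^{p})$ with $p$ independent of $d$, in contrast to the divergence-form case.

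The upper bounds are classical arguments in which we keep track of the dimension.
The new part of the study is the construction behind the lower bounds.

\subsection{Outline}
Section \ref{sec:upper} proves the upper bounds.
Section \ref{sec:lower} constructs the slowly mixing coefficients and proves \eqref{eq:main} and \eqref{eq:holder}.
Section \ref{sec:stat} treats estimation.
The Appendix proves the two lemmas on supersolutions used in Section \ref{sec:upper}.

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{F}$ for the Frobenius norm, and $\vol$ for the Lebesgue measure.
$\ball_{r}(x)$ is the closed ball with centre $x$ and radius $r$, and $\ball_{r}:=\ball_{r}(0)$.
The total variation distance between probability measures takes values in $[0,2]$.
The generator of \eqref{eq:SDE} is $\gen:=\langle b,\nabla\rangle+\frac12\tr(A\nabla^{2})$.
The positive constants $c$ and $C$ may change from line to line.
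We omit the superscript $a,b$ when the coefficients are clear.

\section{Simultaneous ergodicity with explicit constants}\label{sec:upper}
We use two facts from \citet[Chapters 7, 10, and 11]{SV79}.
For $(a,b)\in S$, equation \eqref{eq:SDE} has a unique weak solution, which is a non-explosive Feller process.
If $(a_{n},b_{n})\in S$, $A_{n}\to A$ locally uniformly, and $b_{n}\to b$ locally in $L^{1}$, then the laws of the solutions converge weakly.

\subsection{Local Dobrushin condition}
A supersolution is a smooth function $v(t,x)\ge0$ with $\partial_{t}v+\gen v\le0$.
The next two lemmas assume ($E_{\kappa}$) and are proved in the Appendix.

\begin{lemma}\label{lem:tube}
Let $\gamma:[0,T]\to\R^{d}$ be affine, and let $v$ be a supersolution on the tube $\{(t,x);|x-\gamma(t)|\le\rho\}$.
If $\rho(|b|+|\dot\gamma|)\le1$ on the tube, then
\begin{align*}
v(0,\gamma(0))\ge\exp\big(-7\kappa^{3}d^{2}T/\rho^{2}\big)\min_{\ball_{\rho}(\gamma(T))}v(T,\cdot).
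\end{align*}
\end{lemma}

\begin{lemma}[a quantitative form of the growth lemma of \citealp{KS80}]\label{lem:growth}
Let $|b|\le1$ on $\ball_{3}$, and let $v$ be a supersolution on $[0,2]\times\ball_{3}$.
If $v\ge1/2$ on at least half of the volume of $[1,2]\times\ball_{1/2}$, then $v(0,\cdot)\ge\exp(-C^{d}\kappa^{2d+4})$ on $\ball_{1/2}$, where $C$ is an absolute constant.
\end{lemma}

\begin{proposition}\label{prp:dobrushin}
Let $R\ge1$. The inequality
\begin{align}
\sup_{x,y\in\ball_{R}}\|P_{T}(x,\cdot)-P_{T}(y,\cdot)\|_{\TV}\le2(1-\delta)\label{eq:dobrushin}
\end{align}
holds in each of the following cases:
\begin{enumerate}
\item[(i)] $(a,b)\in S$, $T=4$, and $\delta=\exp(-C^{d}\kappa^{2d+4}-C\kappa^{3}d^{2}R^{2})$, with $C=C(K)$;
\item[(ii)] $(a,b)\in S_{\alpha,H}$, $T=CR+(2dH)^{Cd}$, and $\delta=1/4$, with $C=C(\kappa,K,\alpha)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Inequality \eqref{eq:dobrushin} says that $|P_{T}f(x)-P_{T}f(y)|\le1-\delta$ for every continuous $f:\R^{d}\to[0,1]$.
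It is therefore preserved under weak convergence.
Mollifying $A$ preserves its ellipticity and its H\"older constant, and mollifying $b$ on a scale below $1/(4K^{2})$ gives a drift satisfying ($L_{2K}$).
After doubling $K$, we may thus assume that the coefficients are smooth.

(i) The function $v(t,x):=P_{4-t}f(x)$ is smooth for $t<4$, and both $v$ and $1-v$ are supersolutions.
Put $r:=(K(R+4)+R)^{-1}$.
The rescaled function $v(1+r^{2}t,rx)$ solves an equation with drift $rb(rx)$, which is bounded by $1$ on $\ball_{3}$.
After replacing $f$ with $1-f$ if necessary, Lemma \ref{lem:growth} gives $v(1,\cdot)\ge\exp(-C^{d}\kappa^{2d+4})$ on $\ball_{r/2}$.
Lemma \ref{lem:tube} with $\gamma(t)=(1-t)x$ and $\rho=r/2$ then gives $v(0,x)\ge\delta$ for all $x\in\ball_{R}$.
As $v\le1$, this proves \eqref{eq:dobrushin}.

(ii) We couple two solutions $X$ and $Y$. Put $n_{0}:=\kappa d+2K$, so that $\gen|x|^{2}\le n_{0}$.

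\textbf{(Step 1)} Near the origin we follow \citet{LR86} and \citet{PW06}.
Write $A=(2\kappa)^{-1}I_{d}+\tilde a^{2}$ with $\tilde a$ symmetric and $\tilde a\ge(2\kappa)^{-1/2}I_{d}$.
Then $\|\tilde a(x)-\tilde a(y)\|_{F}^{2}\le\kappa H^{2}|x-y|^{2\alpha}/2$.
We couple the noise with constant coefficient by reflection and the other noise synchronously.
As long as $|X_{t}|\le1$ and $0<\varrho_{t}:=|X_{t}-Y_{t}|\le1$, the process $\varrho_{t}$ has drift at most $5K+\kappa H^{2}\varrho_{t}^{2\alpha-1}$, and its quadratic variation grows at a rate of at least $2/\kappa$.
Define
\begin{align*}
r_{1}^{-\alpha}:=\frac{4\kappa}{\alpha}(5K+\kappa H^{2}+1),\qquad r_{0}:=\frac{r_{1}}{18n_{0}},\qquad\varphi(\varrho):=\varrho-\frac{\varrho^{1+\alpha}}{4r_{1}^{\alpha}}.
\end{align*}
On $(0,r_{1}]$ we have $1/2\le\varphi'\le1$ and $\varphi''\le-\alpha\varrho^{\alpha-1}/(4r_{1}^{\alpha})$.
The drift of $\varphi(\varrho_{t})$ is therefore at most $-\varrho_{t}^{\alpha-1}\le-1$ up to the first time $\tau$ at which $\varrho_{t}\in\{0,r_{1}\}$ or $|X_{t}|=1$.
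For starting points in $\ball_{r_{0}}$, it follows that $\E[\varphi(\varrho_{\tau})]+\E[\tau]\le2r_{0}$ and $\E[|X_{\tau}|^{2}]\le r_{0}^{2}+n_{0}\E[\tau]$.
The probability that the two solutions have not met by time $1$ is then at most
\begin{align*}
\PP(\varrho_{\tau}=r_{1})+\PP(\tau\ge1)+\PP(|X_{\tau}|=1)\le\frac{4r_{0}}{r_{1}}+2r_{0}+r_{0}^{2}+2n_{0}r_{0}\le\frac12.
\end{align*}

\textbf{(Step 2)} From $x,y\in\ball_{R}$, we run the solutions independently until $z_{t}:=|(X_{t},Y_{t})|\le r_{0}$.
Let $\Phi'(z):=2K+(R_{1}/z)^{q}$ with $q:=4\kappa n_{0}$ and $R_{1}:=4K^{2}n_{0}$.
The drift of $\Phi(z_{t})$ is at most
\begin{align*}
\Phi'(z)\Big(\frac{n_{0}}{z}-\frac1K\Big)+\frac{\Phi''(z)}{2\kappa}\le\frac{2Kn_{0}}{z}-2-\frac{n_{0}}{z}\Big(\frac{R_{1}}{z}\Big)^{q}\le-1,
\end{align*}
as one sees separately for $z\ge2Kn_{0}$ and $z\le2Kn_{0}$.
This stage thus has expected duration at most $4KR+R_{1}(R_{1}/r_{0})^{q-1}\le CR+(2dH)^{Cd}$.
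Markov's inequality and Step 1 complete the proof.
\end{proof}

\subsection{Lyapunov-type condition}
We set
\begin{align*}
V(x):=\exp\Big(\frac{\sqrt{1+|x|^{2}}}{\kappa K}\Big),\qquad E_{1}:=\frac{1}{4\kappa K^{2}},\qquad E_{2}:=e^{14Kd},\qquad E_{3}:=\frac{E_{2}}{E_{1}}.
\end{align*}
Note that $V\le5$ on $\ball_{1}$.

\begin{proposition}\label{prp:lyapunov}
For all $(a,b)\in S$, we have $\gen V\le-E_{1}V+E_{2}$ and $P_{t}V\le e^{-E_{1}t}V+E_{3}$.
\end{proposition}

\begin{proof}
Write $\bar x:=\sqrt{1+|x|^{2}}$. Since $|x|\ge\bar x-1$,
\begin{align*}
\frac{\gen V}{V}\le\frac{K-|x|/K+\kappa d/2}{\kappa K\bar x}+\frac{1}{2\kappa K^{2}}\le\frac{3d}{\bar x}-2E_{1}.
\end{align*}
This is at most $-E_{1}$ if $\bar x\ge12\kappa K^{2}d$.
Otherwise $\gen V+E_{1}V\le3de^{12Kd}\le E_{2}$.
The second inequality follows from It\^o's formula and Fatou's lemma.
\end{proof}

\subsection{Harris-type theorem}
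\begin{theorem}\label{thm:upper}
Every $(a,b)\in S$ has a unique invariant probability measure $\Pi$, and
\begin{align*}
\|P_{t}(x,\cdot)-\Pi\|_{\TV}\le4V(x)e^{-t/\calT},\qquad t\ge0,\ x\in\R^{d},
\end{align*}
with $\calT=\exp(C^{d}\kappa^{2d+5})$ and $C=C(K)$.
On $S_{\alpha,H}$, the inequality also holds with $\calT=(2dH)^{Cd}$ and $C=C(\kappa,K,\alpha)$.
In both cases, $\tmix(a,b)\le4\calT$.
\end{theorem}

\begin{proof}
The Feller property and Proposition \ref{prp:lyapunov} give an invariant $\Pi$ with $\int V\diff\Pi\le E_{3}$.
The set $\{V\le8E_{3}\}$ lies in a ball $\ball_{R}$ with $R\le C\kappa^{2}d$.
Take $(T,\delta)$ from Proposition \ref{prp:dobrushin}, and increase $T$ if necessary so that $T\ge1/E_{1}$.
This preserves \eqref{eq:dobrushin} and gives $P_{T}V\le V/2+E_{3}$.

As in \citet{HM11}, let $\beta:=\delta/(2E_{3})$ and $\mathsf{d}(x,y):=\mathbf{1}_{x\ne y}(2+\beta s)$, where $s:=V(x)+V(y)$.
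Let $(X,Y)$ be a maximal coupling of $P_{T}(x,\cdot)$ and $P_{T}(y,\cdot)$.
If $s\le8E_{3}$, then $\E[\mathsf{d}(X,Y)]\le2-\delta+\beta s/2$.
If $s>8E_{3}$, then $\E[\mathsf{d}(X,Y)]\le2+3\beta s/4$ and $\beta s>4\delta$.
In either case, $\E[\mathsf{d}(X,Y)]\le(1-\delta/6)\mathsf{d}(x,y)$.
Iterating and integrating $y$ with respect to $\Pi$, we obtain
\begin{align*}
\|P_{t}(x,\cdot)-\Pi\|_{\TV}\le3V(x)(1-\delta/6)^{\lfloor t/T\rfloor}\le4V(x)e^{-\delta t/(6T)}.
\end{align*}
This implies uniqueness, and $6T/\delta$ is bounded by the stated values of $\calT$.
\end{proof}

\section{Slowly mixing diffusion coefficients}\label{sec:lower}

\subsection{Motivation}
We seek two positive functions $u^{+}$ and $u^{-}$.
Each should be small somewhere and should be a supersolution, up to a bounded error, for a diffusion matrix of its own.
At every point, at least one of them should be extremely large.
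The sets on which they are not large are then disjoint, and one diffusion matrix can agree with the two given ones on these sets.
The process takes an extremely long time to leave either set.

We build $u^{\pm}$ by adding periodic terms on finer and finer scales.
A periodic function cannot be a strict supersolution near its minimum, so that each new term must be negligible there.
In high dimensions, we can find a pair of terms such that one is exponentially large wherever the other is not.
One of them is a supersolution for the Laplacian where it matters, and we call it plain.
The other requires particular diagonal coefficients, and we call it weighted.

Any number of plain terms can share the same coefficients, whereas weighted terms on the same coordinates may require contradictory ones.
We therefore use four blocks of coordinates in turn, and we let $u^{+}$ and $u^{-}$ receive the weighted term alternately.
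A weighted term is switched on only if the function receiving it has just grown so much that its earlier terms on the same block are negligible.
This rule avoids all conflicts, and it still lets one of the two functions grow at least once in every two steps.
The negligible terms add up to a harmful amount only after exponentially many steps, and this produces the second exponential.

\subsection{Cells}
For a smooth function $F$ on a Euclidean space, put
\begin{align*}
[F]:=\sup\Big(|\nabla F|^{2}+\sum_{i}|\partial_{i}^{2}F|\Big)^{1/2}.
\end{align*}
Then $[F+G]\le[F]+[G]$ and $\sum_{i}|\partial_{i}^{2}e^{F}|\le[F]^{2}e^{F}$.
If the first and second partial derivatives of $\Phi:\R^{2}\to\R$ are bounded by $J\ge1$, then the chain rule gives
\begin{align}
[\Phi(F,G)]\le2J([F]+[G]).\label{eq:chain}
\end{align}

Let $m\in\N$ and $B\ge1$, and let $Q\ge\kappa$ be an integer.
A \emph{cell} with parameters $(m,B,Q)$ consists of smooth functions $U,W:\R^{m}\to\R$ and $\sfA_{1},\ldots,\sfA_{m}:\R^{m}\to[\kappa^{-1},\kappa]$, which are $2\pi$-periodic in each variable and satisfy the following conditions.
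\begin{itemize}
\item[(C1)] $\max\{U,W\}\ge2B$ and $U\le QB$ everywhere.
\item[(C2)] $\sum_{i}\sfA_{i}\partial_{i}^{2}e^{U}\le-(m/Q)e^{U}$ on $\{U\ge-B\}$, and $\Delta e^{W}\le-(m/Q)e^{W}$ on $\{W\ge-B\}$.
\item[(C3)] $[U]^{2}\le Qm$, $[W]^{2}\le Qm$, and $|\nabla\sfA_{i}|\le Q$ for all $i$.
\end{itemize}
These conditions remain true when $Q$ is increased.

\begin{lemma}\label{lem:cell}
For every $\eta>0$, there exist $c_{0},C_{0},m_{0}>0$ with the following property.
For all $\kappa\ge1+\eta$ and $m\ge m_{0}$, there is a cell with $c_{0}m\log\kappa\le B\le m\log\kappa$ and $Q\le\kappa^{C_{0}}$.
\end{lemma}

\begin{proof}
We take $m_{0}\ge16$ so large that the values of $B$ below are at least $1$.

\textbf{(Case 1: $\kappa\le e^{72}$)}
Let $\sigma:=\min\{1/24,\eta/(6+6\eta)\}$ and $g(t):=-\cos t+\sigma(2-\cos2t)$.
Then $g(t)+\cos t\ge\sigma$ and $g''(t)=\cos t+4\sigma\cos2t$.
Since $24\sigma\le1$,
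\begin{align*}
g''(t)+g(t)=\sigma(6\cos^{2}t-1)\le6\sigma g''(t)\cos t.
\end{align*}
That is, $(1-6\sigma\cos t)g''(t)\le-g(t)$.
With $\vartheta:=\sigma/32$ and $B:=\sigma^{2}m/256$, define
\begin{align*}
U(z):=\vartheta\sum_{i=1}^{m}g(z_{i})-2B,\qquad W(z):=\vartheta\sum_{i=1}^{m}\cos z_{i}-2B,\qquad\sfA_{i}(z):=1-6\sigma\cos z_{i}.
\end{align*}
The choice of $\sigma$ ensures that $\sfA_{i}\in[\kappa^{-1},\kappa]$.
We have $U+W\ge\vartheta\sigma m-4B=4B$ and $U\le2\vartheta m=16B/\sigma$.
On $\{U\ge-B\}$, the inequality $\sfA_{i}g'(z_{i})^{2}\le2$ gives
\begin{align*}
e^{-U}\sum_{i}\sfA_{i}\partial_{i}^{2}e^{U}\le-\vartheta\sum_{i}g(z_{i})+2\vartheta^{2}m\le-B+\frac B2=-\frac{\sigma^{2}m}{512}.
\end{align*}
The same computation applies to $e^{-W}\Delta e^{W}$.
Finally, $[U]^{2},[W]^{2}\le m$ and $|\nabla\sfA_{i}|\le1$.
Hence we have a cell with $Q=\lceil\max\{512\sigma^{-2},e^{72}\}\rceil$.
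The bounds on $B$ and $Q$ follow from $\sigma\le\log(1+\eta)\le\log\kappa\le72$.

\textbf{(Case 2: $\kappa>e^{72}$)}
Put $\lambda:=\kappa/3$, $\ell:=\log\lambda\ge70$, $B:=m\ell/200$, and $Q:=\lceil\kappa\rceil$.
With $\xi_{i}:=1-\cos z_{i}$, define
\begin{align*}
U(z):=\frac14\sum_{i=1}^{m}\log(1+\lambda\xi_{i})-2B,\qquad\sfA_{i}(z):=\frac{(1+\lambda\xi_{i})^{2}}{\kappa}\in[\kappa^{-1},\kappa].
\end{align*}
We have $\partial_{i}^{2}\xi_{i}=1-\xi_{i}$ and $(\partial_{i}\xi_{i})^{2}=\xi_{i}(2-\xi_{i})$.
It follows that $U\le100B$, $[U]^{2}\le\lambda m$, $|\nabla\sfA_{i}|\le\kappa$, and
\begin{align*}
\sfA_{i}e^{-U}\partial_{i}^{2}e^{U}=\frac1{12}\Big(1-\xi_{i}-\frac{\lambda\xi_{i}}{2}-\frac{\lambda\xi_{i}^{2}}{4}\Big)\le\frac{3-(1+\lambda\xi_{i})}{24}.
\end{align*}
On $\{U\ge-B\}$, the geometric mean of the numbers $1+\lambda\xi_{i}$ is at least $e^{\ell/50}\ge4$.
So is their arithmetic mean, and the sum of the last display over $i$ is at most $-m/24$.

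To define $W$, let $n:=\lceil m/2\rceil$ and $p:=m/16$, so that $2(p+1)/n\le1/2$.
For each subset $I\subset\{1,\ldots,m\}$ with $n$ elements, put $y_{I}:=\lambda^{-1/2}+n^{-1}\sum_{i\in I}\xi_{i}$.
Let $\Psi$ be the average of $y_{I}^{-p}$ over these subsets, and set
\begin{align*}
W:=\log\Psi-(p+1)\log4-B.
\end{align*}
For $y=y_{I}$, we have $\Delta y\ge1-y$, $|\nabla y|^{2}\le2y/n$, and $\sum_{i}|\partial_{i}^{2}y|\le1$.
Considering $y\le1/4$ and $y>1/4$ separately, we obtain
\begin{align*}
\Delta y^{-p}\le py^{-p-1}(y-\tfrac12)\le-py^{-p}+2p\,4^{p}.
\end{align*}
On $\{W\ge-B\}=\{\Psi\ge4^{p+1}\}$, averaging gives $\Delta\Psi\le-p\Psi/2=-m\Psi/32$.
This proves (C2).
The same bounds on $y$ give $|\nabla\Psi|^{2}\le p\sqrt\lambda\,\Psi^{2}/2$ and $\sum_{i}|\partial_{i}^{2}\Psi|\le3p\sqrt\lambda\,\Psi/2$.
Hence $[W]^{2}\le\lambda m$, and (C3) holds.

For (C1), suppose that $U(z)<2B$.
The mean of $\log(1+\lambda\xi_{i})$ is then less than $0.08\ell$.
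By Markov's inequality, at least $n$ indices satisfy $\xi_{i}\le\lambda^{-1/2}$.
Thus $\Psi(z)\ge2^{-m}(2\lambda^{-1/2})^{-p}$, and $W(z)\ge m\ell/32-m-B\ge2B$.
\end{proof}

\subsection{Barrier functions and the key inequality}
We fix a smooth $\chi:\R\to[0,1]$ with $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$.

\begin{proposition}\label{prp:barriers}
There is an absolute constant $Q_{0}$ with the following property.
Suppose that $4m\le d$ and that a cell with $Q\ge Q_{0}$ and $e^{B}\ge Q^{80}$ exists.
Let $\omega\in\N$, and let $N$ be an even integer with $4\le N\le e^{B/2}$.
Then there exist smooth functions $u^{\pm}>0$ on $\R^{d}$ and smooth diagonal matrices $A^{\pm}(x)$ with diagonal entries in $[\kappa^{-1},\kappa]$, all $2\pi/\omega$-periodic in each variable, such that
\begin{enumerate}
\item[(i)] $\frac12\tr(A^{\pm}\nabla^{2}u^{\pm})+\omega|\nabla u^{\pm}|\le m$ everywhere;
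\item[(ii)] $\min u^{\pm}\le1$;
\item[(iii)] $\max\{u^{+},u^{-}\}\ge\frac12\omega^{-2}e^{3BN/8}$ everywhere;
\item[(iv)] $|\nabla\log u^{\pm}|$ and $|\nabla A_{ii}^{\pm}|$ are at most $\omega\sqrt m\,Q^{5N+2}$.
\end{enumerate}
\end{proposition}

\begin{proof}
In this proof, $C$ is absolute and $Q_{0}$ is taken sufficiently large.

\textbf{(Step 1: definition)}
Divide the first $4m$ coordinates into four blocks of size $m$, and let $x^{(k)}\in\R^{m}$ be the block with number $k$ modulo $4$.
For $k=1,\ldots,N$, put
\begin{align*}
\omega_{k}:=\omega Q^{5k},\qquad z_{k}:=\omega_{k}x^{(k)},\qquad U_{k}(x):=U(z_{k}),\qquad W_{k}(x):=W(z_{k}).
\end{align*}
Define the penalties $\Xi_{k}\ge0$ recursively by $\Xi_{1}=\Xi_{2}=0$ and
\begin{align}
\Xi_{k}:=(Q+1)B\,\chi\Big(\frac{U_{k-2}-\Xi_{k-2}}{B}\Big)\chi\Big(\frac{W_{k-1}}{B}\Big),\qquad k\ge3.\label{eq:penalty}
\end{align}
For the sign $+$, odd indices are called weighted and even ones plain.
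For the sign $-$, the roles are exchanged.
Let $Y_{k}^{\pm}:=U_{k}-\Xi_{k}$ if $k$ is weighted, and $Y_{k}^{\pm}:=W_{k}$ if $k$ is plain.
With $\Sigma_{0}^{\pm}:=1$, set
\begin{align*}
\Sigma_{k}^{\pm}:=\prod_{j=1}^{k}\big(1+e^{Y_{j}^{\pm}}\big),\qquad
s_{k}^{\pm}:=\Sigma_{k}^{\pm}-\Sigma_{k-1}^{\pm}=\Sigma_{k-1}^{\pm}e^{Y_{k}^{\pm}},\qquad
u^{\pm}:=\sum_{k=1}^{N}\omega_{k}^{-2}s_{k}^{\pm}.
\end{align*}
For each sign, two blocks carry the weighted indices and the other two carry the plain ones.
If block $j$ carries weighted indices, we define the entry of $A^{\pm}$ at its $i$th coordinate as
\begin{align}
\sum_{k\equiv j}s_{k}^{\pm}\sfA_{i}(z_{k})\Big/\sum_{k\equiv j}s_{k}^{\pm},\label{eq:average}
\end{align}
where the congruences are modulo $4$.
All the other diagonal entries of $A^{\pm}$ equal $1$.

\textbf{(Step 2: growth)}
Fix $x$, and suppose that $\Xi_{k}=0$.
By (C1), $W_{k}\ge2B$ or $U_{k}-\Xi_{k}\ge2B$.
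In either case, step $k$ multiplies $\Sigma^{+}\Sigma^{-}$ by at least $e^{2B}$.
Moreover, if $k\le N-2$, then \eqref{eq:penalty} gives $\Xi_{k+1}=0$ in the first case and $\Xi_{k+2}=0$ in the second.
By induction, one of any two consecutive penalties vanishes.
Hence $\Sigma_{N}^{+}\Sigma_{N}^{-}\ge e^{BN}$.
Since $u^{\pm}\ge\omega_{N}^{-2}(\Sigma_{N}^{\pm}-1)$ and $Q^{10N}\le e^{BN/8}$, we obtain (iii).

\textbf{(Step 3: absence of conflicts)}
From now on, we fix the sign and omit it.
Call $k$ \emph{significant} at $x$ if $s_{k}>e^{-B}\Sigma_{N}$.
A significant index has $Y_{k}>-B$, because $\Sigma_{k-1}\le\Sigma_{N}$.
As $\Xi_{k}\ge0$, the corresponding inequality of (C2) then holds at $z_{k}$.

We claim that each block carries at most one significant weighted index.
Let $k\ge3$ be such an index.
From $U_{k}-\Xi_{k}>-B$ and $U_{k}\le QB$, we get $\Xi_{k}<(Q+1)B$.
By \eqref{eq:penalty}, either $Y_{k-2}>B$ or $Y_{k-1}>B$.
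Therefore $\Sigma_{k-1}\ge e^{B}\Sigma_{k-3}$, and
\begin{align*}
s_{j}\le\Sigma_{k-3}\le e^{-B}\Sigma_{N}\qquad\text{for all }j\le k-3.
\end{align*}
Distinct indices on the same block differ by at least $4$, and the claim follows.

\textbf{(Step 4: separation of scales)}
Put $\Omega_{k}:=\omega_{k}\sqrt{Qm}$, so that $[U_{k}],[W_{k}]\le\Omega_{k}$.
If $[\Xi_{k-2}]\le\Omega_{k-2}$, then \eqref{eq:chain} with $J=CQ$ gives
\begin{align*}
[\Xi_{k}]\le CQ\Omega_{k-1}=CQ^{-4}\Omega_{k}\le\Omega_{k}.
\end{align*}
By induction, this holds for all $k$, and $[Y_{k}]\le2\Omega_{k}$.
Applying \eqref{eq:chain} to $\log(1+e^{y})$, we also obtain $[\log\Sigma_{k-1}]\le8Q^{-5}\Omega_{k}$.

Write $\log s_{k}=Z_{k}+F_{k}$, where $Z_{k}:=U_{k}$ for weighted $k$ and $Z_{k}:=W_{k}$ for plain $k$.
We have shown that $[Z_{k}]\le\Omega_{k}$ and $[F_{k}]\le CQ^{-4}\Omega_{k}\le\Omega_{k}$.
In particular, $|\nabla\log s_{k}|\le2\Omega_{k}$.
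This gives $|\nabla\log u|\le2\Omega_{N}$ and, by \eqref{eq:average}, $|\nabla A_{ii}|\le4\kappa\Omega_{N}+Q\omega_{N}$.
Thus (iv) holds.

Let $G_{k}:=\omega_{k}^{-2}e^{-Z_{k}}\tr(A\nabla^{2}e^{Z_{k}})$, and note that $|G_{k}|\le\kappa Qm\le Q^{2}m$.
As $A$ is diagonal and $\kappa\le Q$,
\begin{align*}
\frac{\tr(A\nabla^{2}s_{k})+2\omega|\nabla s_{k}|}{\omega_{k}^{2}s_{k}}
\le G_{k}+\frac{\kappa([F_{k}]^{2}+2[F_{k}][Z_{k}])+4\omega\Omega_{k}}{\omega_{k}^{2}}
\le G_{k}+\frac{Cm}{Q^{2}}\le G_{k}+\frac{m}{2Q}.
\end{align*}
Summing over $k$ and using $\sum_{k}s_{k}=\Sigma_{N}-1$, we obtain
\begin{align}
\tr(A\nabla^{2}u)+2\omega|\nabla u|\le\sum_{k=1}^{N}s_{k}\Big(G_{k}+\frac mQ\Big)-\frac{m}{2Q}(\Sigma_{N}-1).\label{eq:sum}
\end{align}

\textbf{(Step 5: the key inequality)}
We bound the terms of the sum in \eqref{eq:sum} at a fixed point.
An insignificant index contributes at most $2Q^{2}me^{-B}\Sigma_{N}$.
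A significant plain index contributes at most $0$ by (C2), because $A$ is the identity on its block.

By Step 3, there are at most two significant weighted indices.
If $k$ is one of them, all the other indices on its block are insignificant.
By \eqref{eq:average}, the entries of $A$ on that block differ from $\sfA_{i}(z_{k})$ by at most $\kappa Ne^{-B}\Sigma_{N}/s_{k}$.
By (C2) and (C3), the contribution of $k$ is therefore at most $Q^{2}mNe^{-B}\Sigma_{N}$.

The whole sum is at most $4Q^{2}mNe^{-B}\Sigma_{N}\le m\Sigma_{N}/(4Q)$, since $Ne^{-B}\le Q^{-40}$.
Consequently,
\begin{align}
\tr(A\nabla^{2}u)+2\omega|\nabla u|\le\frac{m}{4Q}(2-\Sigma_{N}),\label{eq:key}
\end{align}
which implies (i).
At a minimum point of the periodic function $u$, the left-hand side of \eqref{eq:key} is non-negative.
At that point, $\Sigma_{N}\le2$ and $u\le\Sigma_{N}-1\le1$.
This is (ii).
\end{proof}

\subsection{Main results}
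Let $\kappa\ge1+\eta$ and $m:=\lfloor d/4\rfloor$.
We take the cell of Lemma \ref{lem:cell} and increase $Q$ to $Q_{0}$ if necessary.
If $d\ge d_{0}(\eta,K)$, then $e^{B}\ge Q^{80}$ and $d\le C(\eta)B$.
We can also make $B$ as large as we wish by increasing $d_{0}$.

\begin{proposition}\label{prp:trap}
Let $\kappa\ge1+\eta$ and $d\ge d_{0}(\eta,K)$, and let $N$ be even with $4\le N\le e^{B/2}$.
There exist a smooth periodic diagonal $a$ satisfying ($E_{\kappa}$), open sets $D^{\pm}$, points $x^{\pm}\in D^{\pm}\cap\ball_{1/2}$, and a smooth periodic $\psi:\R^{d}\to[0,1]$ with the following properties.
\begin{enumerate}
\item[(i)] $\psi=1$ on $D^{+}$, and $\psi=0$ on $D^{-}$.
\item[(ii)] For every $b$ satisfying ($L_{K}$), the solution started at $x^{\pm}$ stays in $D^{\pm}$ up to time $e^{BN/8}$ with probability at least $9/10$.
\item[(iii)] $\|A(x)-A(y)\|_{F}\le d^{2}C_{1}^{N}|x-y|^{\alpha}$ for all $\alpha\in(0,1]$, where $C_{1}>1$ depends only on $(\eta,\kappa,K)$.
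\end{enumerate}
In particular, $\tmix(a,b)\ge e^{BN/8}$ for every $b$ satisfying ($L_{K}$).
\end{proposition}

\begin{proof}
Put
\begin{align*}
\Gamma:=e^{BN/4},\qquad R:=\kappa K(14Kd+BN),\qquad\omega:=\lceil K(1+R)\rceil.
\end{align*}
Since $\omega\le C(\eta,K)\kappa BN$ and $\kappa\le e^{B/80}$, we have $8\omega^{2}\le e^{BN/8}$ if $d_{0}$ is large.
Proposition \ref{prp:barriers} then gives $\max\{u^{+},u^{-}\}\ge4\Gamma$.
Define
\begin{align*}
D^{\pm}:=\{u^{\pm}<\Gamma\},\qquad\psi:=\chi(u^{+}/\Gamma),\qquad A:=\psi A^{+}+(1-\psi)A^{-},\qquad a:=A^{1/2}.
\end{align*}
Property (i) holds, so that $D^{+}$ and $D^{-}$ are disjoint and $A=A^{\pm}$ on $D^{\pm}$.
By periodicity, $u^{\pm}$ has a minimum point $x^{\pm}$ with $|x^{\pm}|\le\pi\sqrt d/\omega\le1/2$.

Let $\tau^{\pm}$ and $\tau_{R}$ be the exit times from $D^{\pm}$ and $\ball_{R}$.
If $|b|\le\omega$ on $\ball_{R}$, as is the case under ($L_{K}$), then $\gen u^{\pm}\le m$ on $D^{\pm}\cap\ball_{R}$.
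For every stopping time $\tau\le\tau_{R}$, It\^o's formula therefore gives
\begin{align}
\PP_{x^{\pm}}(\tau^{\pm}\le\tau)\le\frac{1+m\E_{x^{\pm}}[\tau]}{\Gamma}.\label{eq:exit}
\end{align}
Under ($L_{K}$), the inequality $\gen V\le E_{2}$ similarly gives $\PP_{x^{\pm}}(\tau_{R}\le t)\le(5+E_{2}t)e^{-R/(\kappa K)}$.
With $t=\sqrt\Gamma$ and $\tau=t\wedge\tau_{R}$, we obtain
\begin{align*}
\PP_{x^{\pm}}(\tau^{\pm}\le\sqrt\Gamma)\le\frac{1+m\sqrt\Gamma}{\Gamma}+(5+\sqrt\Gamma)e^{-BN}\le\frac1{10}.
\end{align*}
This proves (ii).
For $t\le\sqrt\Gamma$, it follows that $\|P_{t}(x^{+},\cdot)-P_{t}(x^{-},\cdot)\|_{\TV}\ge8/5$.
One of the two measures is then at distance at least $4/5$ from $\Pi$, and the bound on $\tmix$ follows.

By Proposition \ref{prp:barriers}-(iv), the entries of $A$ and their gradients are bounded by $\Lambda:=C\kappa\omega\sqrt m\,Q^{5N+2}$.
Hence $\|A(x)-A(y)\|_{F}\le\sqrt d\,\Lambda\min\{1,|x-y|\}$.
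For fixed $(\eta,\kappa,K)$, the number $Q$ is bounded and $\omega\le CdN$.
This proves (iii).
\end{proof}

\begin{theorem}\label{thm:main}
For every $\eta>0$ and $K\ge2$, there exist $c,C,d_{0}>0$ such that for all $\kappa\ge1+\eta$ and $d\ge d_{0}$,
\begin{align*}
\exp(\kappa^{cd})\le\sfT(S)\le\exp(\kappa^{Cd}).
\end{align*}
Moreover, there is a smooth periodic diagonal $a$ satisfying ($E_{\kappa}$) such that $\tmix(a,b)\ge\exp(\kappa^{cd})$ for every $b$ satisfying ($L_{K}$).
\end{theorem}

\begin{proof}
The upper bound follows from Theorem \ref{thm:upper}.
For the lower bound, apply Proposition \ref{prp:trap} with the largest even $N\le e^{B/2}$.
Then $BN/8\ge e^{B/2}\ge\kappa^{cd}$.
\end{proof}

\begin{theorem}\label{thm:holder}
For every $\kappa>1$, $K\ge2$, and $\alpha\in(0,1]$, there exist $c,C,d_{0}>0$ such that for all $d\ge d_{0}$ and $H\ge d^{3}$,
\begin{align*}
\min\big\{H^{cd},\exp(e^{cd})\big\}\le\sfT(S_{\alpha,H})\le\min\big\{H^{Cd},\exp(e^{Cd})\big\}.
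\end{align*}
\end{theorem}

\begin{proof}
The upper bound again follows from Theorem \ref{thm:upper}.
Take $\eta=\kappa-1$, and let $N$ be the largest even integer not exceeding $\min\{\log H/(3\log C_{1}),e^{B/2}\}$.
For large $d$, we have $N\ge4$ and $d^{2}C_{1}^{N}\le H$.
Proposition \ref{prp:trap} gives $\sfT(S_{\alpha,H})\ge e^{BN/8}$, and $B\ge cd$.
\end{proof}

The same coefficients show that the growth of the constant in Lemma \ref{lem:growth} is necessary, even for elliptic equations without drift.

\begin{corollary}\label{cor:harnack}
For every $\eta>0$, there exist $c,d_{0}>0$ with the following property.
For all $\kappa\ge1+\eta$ and $d\ge d_{0}$, there are a smooth diagonal $A$ with $\kappa^{-1}I_{d}\le A\le\kappa I_{d}$ and a smooth solution of $\tr(A\nabla^{2}v)=0$ on $\{|x|<4\}$ such that $0<v<1$,
\begin{align*}
\min_{\ball_{1/2}}v\le\exp(-\kappa^{cd}),\qquad\text{and}\qquad\max_{\ball_{1/2}}v\ge1-\exp(-\kappa^{cd}).
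\end{align*}
\end{corollary}

\begin{proof}
Use the construction for Theorem \ref{thm:main} with $K=2$, and consider the solution of \eqref{eq:SDE} with $b=0$.
Let $\tau$ be its exit time from $\{|x|<4\}$.
The function $v(x):=\E_{x}[\psi(X_{\tau})]$ is the classical solution of the Dirichlet problem with boundary values $\psi$.
Since $\gen|x|^{2}\ge d/\kappa$, we have $\E_{x}[\tau]\le16\kappa/d$.
By \eqref{eq:exit}, both $v(x^{-})$ and $1-v(x^{+})$ are at most $5\kappa/\Gamma\le\Gamma^{-1/2}\le\exp(-\kappa^{cd})$.
The strong maximum principle gives $0<v<1$.
\end{proof}

\section{Estimation of stochastic differential equations}\label{sec:stat}

\subsection{Statistical modelling}
We consider the least-squares problem of \citet[Section 4.1]{Nak22} for the possibly misspecified model
\begin{align*}
b^{\mathrm m}(x,\theta):=-x+\theta e_{1},\qquad\theta\in\R,
\end{align*}
where $e_{1}$ is the first unit vector.
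The quasi-optimal parameter minimizes $\int|b^{\mathrm m}(\cdot,\theta)-b|^{2}\diff\Pi^{a,b}$.
It equals
\begin{align}
\theta_{0}^{a,b}=\int(b_{1}(x)+x_{1})\,\Pi^{a,b}(\diff x)=\int x_{1}\,\Pi^{a,b}(\diff x),\label{eq:target}
\end{align}
because $\int b\,\diff\Pi^{a,b}=0$ by stationarity.

Let $X_{t}^{1}$ be the first coordinate of $X_{t}$, and let $h\in(0,1]$ be the sampling step.
Online gradient descent with learning rate $1/i$ and an arbitrary $\theta_{1}$ is
\begin{align*}
\theta_{i+1}:=\theta_{i}+\frac1i\Big(\frac{X_{ih}^{1}-X_{(i-1)h}^{1}}{h}+X_{(i-1)h}^{1}-\theta_{i}\Big).
\end{align*}

\subsection{Main results}
\begin{theorem}\label{thm:stat}
Let $(S',T_{-},T_{+})$ be the class, the lower bound, and the upper bound in either Theorem \ref{thm:main} or Theorem \ref{thm:holder}, under the assumptions of that theorem and with $C$ increased if necessary.
\begin{enumerate}
\item[(i)] If $h\in(0,1]$ and $nh\ge1$, then
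\begin{align*}
\sup_{(a,b)\in S'}\sup_{|x|\le1}\E_{x}^{a,b}\big[(\theta_{n+1}-\theta_{0}^{a,b})^{2}\big]\le\frac{T_{+}}{nh}.
\end{align*}
\item[(ii)] Let $\hat\theta$ be any estimator based on $\{X_{t};0\le t\le T_{-}\}$, possibly using knowledge of $a$. Then
\begin{align*}
\sup_{(a,b)\in S'}\sup_{|x|\le1}\PP_{x}^{a,b}\big(|\hat\theta-\theta_{0}^{a,b}|\ge1/4\big)\ge\frac{9}{20}.
\end{align*}
\end{enumerate}
\end{theorem}

\begin{proof}
(i) With $\phi(x):=x_{1}-\theta_{0}^{a,b}$, the recursion gives
\begin{align*}
\theta_{n+1}-\theta_{0}^{a,b}=\frac{X_{nh}^{1}-X_{0}^{1}}{nh}+\frac1n\sum_{i=0}^{n-1}\phi(X_{ih}).
\end{align*}
By Proposition \ref{prp:lyapunov}, the expectations of $V$ and $\phi^{4}$ under $P_{t}(x,\cdot)$ and under $\Pi$ are at most $(2\kappa)^{Cd}$, with $C=C(K)$.
The first term therefore has second moment at most $(2\kappa)^{Cd}/(nh)$.

For $s\le t$, let $\mu$ be the law of $(X_{s},X_{t})$, and let $\mu':=P_{s}(x,\cdot)\otimes\Pi$.
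Theorem \ref{thm:upper} gives $\|\mu-\mu'\|_{\TV}\le(2\kappa)^{Cd}e^{-(t-s)/\calT}$.
Since $\int\phi\,\diff\Pi=0$, the Cauchy--Schwarz inequality gives
\begin{align*}
|\E[\phi(X_{s})\phi(X_{t})]|\le\Big(\|\mu-\mu'\|_{\TV}\int(\phi\otimes\phi)^{2}\diff(\mu+\mu')\Big)^{1/2}\le(2\kappa)^{Cd}e^{-(t-s)/(2\calT)}.
\end{align*}
Summing over the grid bounds the risk by $(2\kappa)^{Cd}\calT/(nh)$, which is at most $T_{+}/(nh)$.

(ii) Take $a$ and $\psi$ from Proposition \ref{prp:trap}, with $N$ as in the proof of the relevant theorem.
The three drifts $-x$, $-x+\psi(x)e_{1}$, and $-x+e_{1}$ satisfy ($L_{2}$), and hence ($L_{K}$).
By \eqref{eq:target}, their quasi-optimal parameters are $0$, some $\theta^{*}\in[0,1]$, and $1$.
The first two drifts agree on $D^{-}$, and the last two agree on $D^{+}$.

If $\theta^{*}\ge1/2$, choose the first two drifts and the starting point $x^{-}$.
Otherwise, choose the last two and $x^{+}$.
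Drive the two equations with the same Wiener process.
By pathwise uniqueness and Proposition \ref{prp:trap}-(ii), the solutions coincide up to time $T_{-}$ with probability at least $9/10$.
On that event, $\hat\theta$ takes the same value in both models, while their parameters differ by at least $1/2$.
The two error probabilities thus add up to at least $9/10$.
\end{proof}

\section{Discussion}
The results have the following limitations.

\subsection*{Constants and low dimensions}
Theorem \ref{thm:main} determines $\log\log\sfT(S)$ up to a constant factor, and we do not identify that factor.
We have not tried to make $d_{0}$ small, and the lower bounds say nothing about low dimensions such as $d=3$.

\subsection*{Regularity}
The doubly exponential examples are smooth, but their H\"older constants are doubly exponential in $d$.
Theorem \ref{thm:upper} shows that this cannot be avoided.
For $H<d^{3}$, which includes the class of \citet{Nak22} with fixed parameters and large $d$, we have proved only the upper bound.

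\subsection*{Other measures of convergence}
Our lower bounds concern the mixing time and the decay of oscillation across one scale.
They do not by themselves determine the spectral gap or the largest H\"older exponent that all solutions possess.

\section{Conclusion}
Ellipticity and a dissipative drift of linear growth suffice for simultaneous ergodicity, with no modulus of continuity.
When $\kappa$ is bounded away from one and $d$ is large, however, the common mixing time is $\exp(\kappa^{\Theta(d)})$.
Uniform estimation of a single misspecified drift parameter requires a horizon of the same form.
For fixed $\kappa$, a H\"older constant $H\ge d^{3}$ reduces both quantities to $H^{\Theta(d)}$, as long as this stays below the doubly exponential level.

\appendix
\section{Proofs of Lemmas \ref{lem:tube} and \ref{lem:growth}}
We follow the scheme of \citet{KS80}.
The measure estimate is obtained by sliding paraboloids, as in \citet{Tso85}, \citet{Sav07}, and \citet{Wan13}.

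\begin{proof}[Proof of Lemma \ref{lem:tube}]
Let $\zeta:=1-|x-\gamma(t)|^{2}/\rho^{2}$.
On the tube, $\rho^{2}(\partial_{t}+\gen)\zeta\ge-2-\kappa d\ge-3\kappa d$.
Hence
\begin{align*}
\rho^{2}(\partial_{t}+\gen)\zeta^{2}\ge-6\kappa d\zeta+\frac4\kappa(1-\zeta)\ge\frac4\kappa-10\kappa d\zeta\ge-7\kappa^{3}d^{2}\zeta^{2}.
\end{align*}
Thus $\exp(7\kappa^{3}d^{2}(t-T)/\rho^{2})\zeta^{2}$ is a subsolution.
It vanishes on the lateral boundary and is at most $1$ at time $T$.
The comparison principle gives the statement.
\end{proof}

\begin{lemma}\label{lem:measure}
Let $\rho\le1$ and $|b|\le1$ on $\ball_{\rho}$.
Let $v$ be a supersolution on $[0,\rho^{2}]\times\ball_{\rho}$ with $v(0,0)\le\epsilon$, where $\epsilon>0$.
Then the subset of $(0,\rho^{2})\times\ball_{\rho}$ on which $v\le8\epsilon$ has volume at least $\mu_{0}\rho^{d+2}\vol(\ball_{1})$, where $\mu_{0}^{-1}:=24\kappa d(12\kappa^{2})^{d}$.
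\end{lemma}

\begin{proof}
By scaling, we may assume that $\rho=\epsilon=1$.
For $(s,y)\in[1/8,1/4]\times\ball_{1/4}$, let $\varphi(t,x):=32(s-t-|x-y|^{2})$.
The compact set $\{\varphi\ge v\}$ lies in $\{t\le1/4,\ |x-y|\le1/2\}$.
It contains points with $t>0$, because $\varphi(0,0)\ge2$.
At a point of this set with the largest $t$, we have $v=\varphi\le8$, $\nabla v=64(y-x)$, and
\begin{align*}
z:=1+\partial_{t}v/32\ge0,\qquad Z:=I_{d}+\nabla^{2}v/64\ge0.
\end{align*}

Let $\mathcal C$ be the subset of $(0,1)\times\ball_{1}$ on which $v\le8$, $|\nabla v|\le32$, $z\ge0$, and $Z\ge0$.
We have shown that the image of $\mathcal C$ under the map
\begin{align*}
(t,x)\mapsto(s,y)=\big(t+v/32+|\nabla v/64|^{2},\ x+\nabla v/64\big)
\end{align*}
contains $[1/8,1/4]\times\ball_{1/4}$.
Since $\diff s=z\,\diff t+2\langle y-x,\diff y\rangle$, the Jacobian determinant of this map is $z\det Z$.
On $\mathcal C$, the inequality $\partial_{t}v+\gen v\le0$ gives $z+\tr(AZ)\le2+\kappa d\le3\kappa d$.
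The inequality of arithmetic and geometric means then gives $z\det Z\le3\kappa d(3\kappa^{2})^{d}$.
The area formula completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:growth}]
Fix $x_{0}\in\ball_{1/2}$ and $\epsilon>v(0,x_{0})$.
Put $M:=8\exp(56\kappa^{3}d^{2})$, $\mathcal Q:=[1,2]\times\ball_{1/2}$, and $\mathcal A_{k}:=\{v\le M^{k}\epsilon\}$ for $k\ge0$.

Let $(s,y)\in\mathcal Q\setminus\mathcal A_{k}$.
The paraboloid $\{(t,x);t\ge0,\ |x-y|^{2}\le s-t\}$ contains $(0,x_{0})\in\mathcal A_{k}$.
Let $(s-r^{2},x')$ be a point of $\mathcal A_{k}$ in this paraboloid with the largest time.
Then $0<r\le\sqrt2$ and $|x'-y|\le r$, and the cylinder
\begin{align*}
\mathcal Z:=(s-r^{2}/2,\,s-r^{2}/4)\times\ball_{r/2}(y)
\end{align*}
does not meet $\mathcal A_{k}$.

Apply Lemma \ref{lem:tube} with $\rho=r/4$ to the segment from $(s-r^{2},x')$ to $(s-r^{2}/2,y)$.
It gives a point $x''\in\ball_{r/4}(y)$ with $v(s-r^{2}/2,x'')\le M^{k+1}\epsilon/8$.
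Lemma \ref{lem:measure} at that point gives
\begin{align*}
\vol\big(\mathcal Z\cap(\mathcal A_{k+1}\setminus\mathcal A_{k})\big)\ge\mu_{0}(r/4)^{d+2}\vol(\ball_{1}).
\end{align*}

In the metric $\max\{|t-s|^{1/2},|x-y|\}$, the ball with centre $(s,y)$ and radius $r$ contains $\mathcal Z$ and has volume $2r^{d+2}\vol(\ball_{1})$.
By Vitali's lemma, there is a disjoint family of these balls whose fivefold enlargements cover $\mathcal Q\setminus\mathcal A_{k}$.
Every $\mathcal Z$ lies in $[0,2]\times\ball_{2}$, so that
\begin{align*}
\vol\big(([0,2]\times\ball_{2})\cap(\mathcal A_{k+1}\setminus\mathcal A_{k})\big)\ge\frac{\mu_{0}}{2}\,20^{-d-2}\vol(\mathcal Q\setminus\mathcal A_{k}).
\end{align*}

If $M^{k}\epsilon<1/2$, the assumption gives $\vol(\mathcal Q\setminus\mathcal A_{k})\ge2^{-d-1}\vol(\ball_{1})$.
The sets $\mathcal A_{k+1}\setminus\mathcal A_{k}$ are disjoint, so that the number of such $k$ is at most $k_{*}:=2\cdot4^{d+1}20^{d+2}/\mu_{0}\le C^{d}\kappa^{2d+1}$.
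Therefore $\epsilon\ge M^{-k_{*}}/2\ge\exp(-C^{d}\kappa^{2d+4})$.
\end{proof}

\end{document}
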